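\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,braket}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks]{hyperref}

\newcommand{\eps}{\varepsilon}
\newcommand{\Exp}{\mathbb{E}}
\newcommand{\Id}{\mathsf{Id}}
\newcommand{\rr}{\mathbf{r}}
\newcommand{\ketbra}[2]{|#1\rangle\langle#2|}
\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\poly}{poly}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\begin{document}

\title{The Limit Law of the Quantum Coupon Collector}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A quantum coupon collector has to identify a $k$-element set $S\subseteq[n]$ from copies of the uniform superposition $\ket{S}$. For constant error probability, the number of copies required was known to leading order. We determine it up to an additive $o(k)$, uniformly in $n$ and for every error probability bounded away from $1$, however small. This follows from an explicit limit law that gives the optimal error probability within a factor $1+o(1)$ for every number of copies. When $k$ and $n-k$ are comparable, the law involves Laguerre polynomials or a Bessel function, and it is strictly better than the classical Gumbel law.

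We also show that the optimal measurement can be implemented gate-efficiently. Finally, we find the tradeoff between copies of $\ket S$ and reflections through $\ket S$, up to an additive $O(k)$ copies.
\end{abstract}

\section{Introduction}

The coupon collector problem is a basic example of learning from random samples. Arunachalam, Belovs, Childs, Kothari, Rosmanis, and de Wolf~\cite{ABC} introduced its quantum version, in which the learner receives copies of
\[
\ket{S}=\frac1{\sqrt k}\sum_{i\in S}\ket i
\]
and must output the set $S\subseteq[n]$, whose size $k$ is known. We assume $2\le k<n$ and write $m=n-k$. Let $P(n,k,t)$ be the best worst-case success probability with $t$ copies, and let $T(n,k,\delta)$ be the least $t$ with $P(n,k,t)\geq1-\delta$. Throughout, we use the parameters
\[
a=\min\{k,m\},\quad b=\max\{k,m\},\quad \rho=\frac ab,\quad z=\Bigl(1-\frac1k\Bigr)^t=e^{-t/\kappa},\quad w=-a\ln(1-z).
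\]
Here $\kappa=-1/\ln(1-1/k)$ lies between $k-1$ and $k$. Note that $w\ge az$, and that $w\sim az$ when $z\to0$.

It helps to start with strategies that measure each copy separately. The classical problem has a precise answer, due to Erd\H{o}s and R\'enyi~\cite{ER}: the probability that $k\ln k+ck$ random samples cover $S$ tends to the Gumbel law $\exp(-e^{-c})$. When $k>m$, a quantum learner can collect the complement $\overline S$ instead, using the zero-error complement sampling of Benedetti, Buhrman, and Weggemans~\cite{BBW}. We use their result in the following form.

\begin{proposition}[Sampling the smaller side]\label{prop:side}
Let $Y=S$ if $k\le m$, and $Y=\overline S$ otherwise, so that $|Y|=a$. A gate-efficient isometry, independent of $S$, maps $\ket S$ to
\[
\ket{\phi_Y}=\frac1{\sqrt k}\sum_{i\in Y}\ket i+\sqrt{1-\frac ak}\,\ket0 .
\]
\end{proposition}

Indeed, for $k>m$ it suffices to reflect through the unit vector $(\sqrt{k-m}\ket0+\sum_{i=1}^n\ket i)/\sqrt{2k}$. Measuring $t$ copies of $\ket{\phi_Y}$ leaves $az$ elements of $Y$ unseen in expectation, and finds all of $Y$ with probability about $e^{-w}$. How much better can the optimal measurement be?

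The main theorem of~\cite{ABC} is that $T=\Theta(k\log(a+1))$ for small constant $\delta$. Bab Hadiashar, Nayak, and Sinha~\cite{BNS} sharpened the lower bound for $\delta\le1/40$, to $k\ln m+\frac n2\ln\frac{1-\delta}{32\delta}$ for sufficiently small $m$ and to $k\ln k-k\ln\ln k-O(k)$ otherwise. Nayak and Sinha~\cite{NS} showed that $k\ln(em/\delta)$ copies suffice if $3m\ln(em)\le n$, and used the classical bound $k\ln(k/\delta)$ otherwise. These results fix the leading term for constant $\delta$ and growing $a$. They leave a gap of order $k\ln\ln k$, and a factor of two in the coefficient of $\ln(1/\delta)$.

We close both gaps and determine the next term. For $0<\rho<1$, define
\begin{equation}\label{eq:F}
F_\rho(w)=e^{-w}\Biggl((1-\rho)\sum_{r\ge0}\rho^r\sqrt{L_r\Bigl(-\frac{1-\rho}{\rho}\,w\Bigr)}\Biggr)^2,
\end{equation}
where $L_r(-y)=\sum_h\binom rh y^h/h!$ is a Laguerre polynomial. At the endpoints, define
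\begin{equation}\label{eq:Fends}
F_0(w)=e^{-w},\qquad F_1(w)=e^{-w}\biggl(\int_0^\infty e^{-x}\sqrt{I_0(2\sqrt{wx})}\,dx\biggr)^2,
\end{equation}
where $I_0(2\sqrt y)=\sum_h y^h/h!^2$ is a modified Bessel function. Our main result is that, as $k\to\infty$,
\[
1-P(n,k,t)=(1+o(1))\bigl(1-F_\rho(w)\bigr)\qquad\text{uniformly over all $n>k$ and $t\ge1$.}
\]
Because the error here is relative, this determines $T(n,k,\delta)$ up to $o(k)$ even for arbitrarily small $\delta$. A cruder form of the answer is
\[
T(n,k,\delta)=\kappa\cdot\min\Bigl\{\ln\frac a\delta,\ \frac12\ln\frac{km}\delta\Bigr\}+O(k).
\]
Thus the coefficient of $\ln(1/\delta)$ drops by a factor of two at $\delta\approx\rho$.

In particular, quantum samples help even when half of the elements are missing. For $n=2k$ and $t=\lceil k\ln k\rceil$, the classical success probability tends to $1/e$, whereas the quantum one tends to $F_1(1)$, numerically about $0.87$. For $n=2k$ and $\delta=1/k$, the classical collector needs about $2k\ln k$ samples and the quantum collector about $\frac32k\ln k$.

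Arunachalam et al.\ also asked whether the information-theoretically minimal number of copies can be used by a circuit of size polynomial in $k$ and $\log n$, and achieved this up to a constant factor in the number of copies. We give a circuit that loses no copies at all. It succeeds with probability at least $P(n,k,t)-\eps$ and has $\poly(k,t,\log n,\log(1/\eps))$ gates.

Lastly, we consider learners that can also reflect through $\ket S$. The \emph{total} number of copies and reflections needed is $\Theta(\sqrt{ka})$~\cite{ABC}. We count the two resources separately and obtain the tradeoff between them. Table~\ref{tab} collects the bounds. Section~\ref{sec:upper} gives the circuit, Section~\ref{sec:lower} shows that it is optimal and evaluates its success probability, and Section~\ref{sec:refl} treats reflections.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.9}
\begin{tabular}{lll}
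\toprule
Setting & Number of copies of $\ket S$ & \\
\midrule
$\delta$ bounded away from $1$ & $-\kappa\ln\bigl(1-e^{-w_\delta/a}\bigr)+o(k)$ & Corollary~\ref{cor:T}\\
$\delta\to0$ & $\kappa\ln\dfrac{a}{\delta+2\sqrt{\rho\delta}}+o(k)$ & Corollary~\ref{cor:T}\\
Constant $\delta$, with $q$ reflections & $k\max\Bigl\{0,\ln\dfrac{ka}{k+q^2}\Bigr\}+O(k)$ & Theorem~\ref{thm:trade}\\
\bottomrule
\end{tabular}
\caption{Copies necessary and sufficient for error $\delta$. Here $w_\delta$ solves $F_\rho(w_\delta)=1-\delta$.}
\label{tab}
\end{table}

Our starting point is known. The square-root (or ``pretty good'') measurement is optimal for symmetric families of pure states~\cite{EF,KGDS}, and the spectrum of our Gram matrix underlies both~\cite{ABC} and~\cite{BNS}. The closest calculation is that of Llorens, Sent\'is, and Mu\~noz-Tapia~\cite{LSM} for a different problem, locating anomalous states in a string. They write the success probability as a sum over the eigenspaces of the Johnson scheme and expand it for a fixed overlap and a fixed number of anomalies. That corresponds to bounded $a$ here, where the largest eigenspace dominates. The laws \eqref{eq:F} and \eqref{eq:Fends} for $\rho>0$ involve unboundedly many eigenspaces. A doubling of the error exponent in the limit of nearly orthogonal states is familiar from optical communication~\cite{KGDS}. West et al.~\cite{WVGL} recently gave efficient pretty good measurements for Lie-group orbits of highest-weight vectors, a setting that does not include ours. Tradeoffs between copies and reflections have been studied for approximate counting~\cite{AKKT,BR}.

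\section{Upper bound on quantum samples}\label{sec:upper}

By Proposition~\ref{prop:side}, our task is equivalent to identifying one of the $N=\binom na$ states $\ket{\phi_Y}^{\otimes t}$. Let $G$ be their Gram matrix. In this section we prove the following.

\begin{theorem}[Gate-efficient upper bound]\label{thm:upper}
There is a measurement on $t$ copies of $\ket S$ that identifies every $S$ with probability $(\tr[\sqrt G]/N)^2$. It can be implemented up to error $\eps$ with $\poly(k,t,\log n,\log(1/\eps))$ gates.
\end{theorem}

\subsection{Johnson scheme}

We recall some standard facts (see~\cite{Del} and~\cite[Chapter~6]{GM}). For $0\le\ell\le a$, let $\mathcal H_\ell$ have an orthonormal basis $e_U$ indexed by the $\ell$-subsets $U\subseteq[n]$. Under permutations of $[n]$ it splits into inequivalent irreducible subspaces, with projectors $E_0^{(\ell)},\dots,E_\ell^{(\ell)}$ of ranks $d_j=\binom nj-\binom n{j-1}$. For $j<\ell$, the operator $D_\ell\colon e_U\mapsto\sum_{i\in U}e_{U\setminus\{i\}}$ maps the range of $E_j^{(\ell)}$ onto that of $E_j^{(\ell-1)}$. Moreover,
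\begin{equation}\label{eq:down}
D_\ell^\dagger D_\ell=\sum_{j=0}^\ell\theta_{\ell,j}E_j^{(\ell)},\qquad\theta_{\ell,j}=(\ell-j)(n-\ell-j+1).
\end{equation}

Write $E_j=E_j^{(a)}$. Every diagonal entry of $E_j$ equals $d_j/N$. Let $A_i(Y,Y')$ be $1$ if $|Y\setminus Y'|=i$ and $0$ otherwise. Each row of $A_i$ has $\binom ai\binom bi$ ones, and
\begin{equation}\label{eq:eberlein}
A_i=\sum_{j=0}^a\Biggl(\sum_{h=0}^i(-1)^{i-h}\binom j{i-h}\binom{a-j}h\binom{b-j}h\Biggr)E_j .
\end{equation}
Since $\braket{\phi_Y|\phi_{Y'}}=1-|Y\setminus Y'|/k$, we have
\begin{equation}\label{eq:G}
G=\sum_{i=0}^a g_iA_i=\sum_{j=0}^a\lambda_jE_j,\qquad g_i:=\Bigl(1-\frac ik\Bigr)^t,
\end{equation}
for some eigenvalues $\lambda_j\ge0$.

\subsection{The algorithm}

The algorithm maps $\ket{\phi_Y}^{\otimes t}$ to $\sqrt G\,e_Y$. It computes the set of collected coupons in superposition, raises this set to size $a$, and then erases the record of how many coupons were collected.

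Say that a circuit \emph{encodes} a matrix $M$ if $M$ is the submatrix of its unitary on efficiently recognizable sets of rows and columns. We use two consequences of singular value transformation~\cite[Theorems~26 and~31]{GSLW}. Each costs $\poly(1/\gamma,\log(1/\eps))$ uses of the circuit and its inverse, for error $\eps$.
\begin{enumerate}
\item[(i)] If $M^\dagger M\succeq\gamma^2\Id$, we can apply the isometry $M(M^\dagger M)^{-1/2}$.
\item[(ii)] If no eigenvalue of $\sqrt{M^\dagger M}$ is within $\gamma$ of a given threshold, we can coherently compute whether the eigenvalue exceeds that threshold.
\end{enumerate}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Sets are stored as sorted lists, on $O(k\log n)$ qubits.

\emph{Step 1: extract the collected set.} A sequence in $\{0,\dots,n\}^t$ can be reversibly re-encoded as a triple $(\ell,U,\pi)$. Here $U$ is its set of nonzero entries, $\ell=|U|$, and the pattern $\pi\in\{0,\dots,\ell\}^t$ is obtained by replacing each nonzero entry by its rank in $U$. In $\ket{\phi_Y}^{\otimes t}$, a sequence with $U\subseteq Y$ and $h$ zeros has amplitude $k^{-t/2}(k-a)^{h/2}$ (with $0^0=1$), and all other sequences have amplitude zero. So the state becomes
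\[
\sum_\ell\sqrt{p_\ell}\,\ket\ell\ket{Y,\ell}\ket{\chi_\ell},\qquad \ket{Y,\ell}=\binom a\ell^{-1/2}\sum_{U\subseteq Y,\,|U|=\ell}e_U ,
\]
where the probabilities $p_\ell$ and the pattern states $\ket{\chi_\ell}$ do not depend on $Y$.

Give the symbol $0$ weight $k-a$ and the other symbols weight $1$. If a prefix of a pattern lacks $f$ of the symbols $1,\dots,\ell$ and $s$ positions remain, its completions have total weight $\sum_i(-1)^i\binom fi(k-a+\ell-i)^s$. Hence $p_\ell$ and all conditional probabilities of $\ket{\chi_\ell}$ are efficiently computable. We can therefore prepare $\ket{\chi_\ell}$ one symbol at a time, as in~\cite{GR}. Running this backwards, controlled on $\ell$, removes the last register.

\emph{Step 2: raise the set to size $a$.} Let $W_i=D_i^\dagger(D_iD_i^\dagger)^{-1/2}$, which is an isometry from $\mathcal H_{i-1}$ to $\mathcal H_i$. Controlled on $\ell$, apply $W_a\cdots W_{\ell+1}$. We have
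\[
W_iD_i=\sum_j\sqrt{\theta_{i,j}}\,E_j^{(i)}\qquad\text{and}\qquad\ket{Y,\ell}=\binom a\ell^{-1/2}\frac{D_{\ell+1}\cdots D_a\,e_Y}{(a-\ell)!}.
\]
Decomposing $e_Y=\sum_jE_je_Y$, we see that the new state is
\[
\sum_{j=0}^a v_j\otimes E_je_Y,\qquad v_j=\sum_{\ell=j}^a\frac{1}{(a-\ell)!}\Biggl(p_\ell\binom a\ell^{-1}\prod_{i=\ell+1}^a\theta_{i,j}\Biggr)^{1/2}\ket\ell .
\]
These states have Gram matrix $\sum_j\|v_j\|^2E_j$. Our operations preserve inner products, so $\|v_j\|^2=\lambda_j$.

To implement $W_i$, consider the efficient isometries on $\mathcal H_{i-1}$ and $\mathcal H_i$ given respectively by
\[
e_U\mapsto\frac1{\sqrt{n-i+1}}\sum_{x\notin U}e_{U\cup\{x\}}\ket x
\qquad\text{and}\qquad
e_{U}\mapsto\frac1{\sqrt i}\sum_{x\in U}e_{U}\ket x .
\]
The first followed by the adjoint of the second encodes $D_i^\dagger/\sqrt{\theta_{i,0}}$. Since $n-i+1\ge i$, the numbers $\theta_{i,j}/\theta_{i,0}=(1-\frac ji)(1-\frac j{n-i+1})$ for $j=0,\dots,i$ decrease from $1$ to $0$ in steps of at least $1/i^2$. So (i) applies with $\gamma=1/a$.

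\emph{Step 3: erase the first register.} The same spacing lets us compute $j$ coherently, by applying (ii) to $D_a/\sqrt{\theta_{a,0}}$ with $a$ thresholds and $\gamma=\Omega(1/a^2)$. Controlled on $j$, rotate the known $(a+1)$-dimensional vector $v_j$ to $\sqrt{\lambda_j}\ket0$, and then uncompute $j$. What remains is $\sum_j\sqrt{\lambda_j}E_je_Y=\sqrt G\,e_Y$. Measuring it gives $Y$ with probability $\sqrt G(Y,Y)^2=(\tr[\sqrt G]/N)^2$.

There are polynomially many approximate operations, so it suffices to perform each with error $\eps/\poly(k,t)$.
\end{proof}

\section{Lower bound on quantum samples and the limit law}\label{sec:lower}

We first recall why no measurement does better than that of Theorem~\ref{thm:upper} (Section~\ref{ssec:disc}). We then express its error probability as a variance (Section~\ref{ssec:eig}) and find the asymptotics of that variance (Section~\ref{ssec:law}).

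\subsection{Lower bound for state discrimination}\label{ssec:disc}

The following is a known property of symmetric families~\cite{EF,KGDS,LSM}, and it has a short proof.

\begin{proposition}\label{prop:opt}
$P(n,k,t)=(\tr[\sqrt G]/N)^2$.
\end{proposition}

\begin{proof}
Let $K=\sqrt G$ and $c=\tr[K]/N$. Up to an isometry, the states are $\psi_Y=Ke_Y=K^{1/2}(K^{1/2}e_Y)$. As $\|K^{1/2}e_Y\|^2=c$, we have $\psi_Y\psi_Y^\dagger\preceq cK$. Any measurement $\{M_Y\}$ thus has average success probability at most $\frac cN\sum_Y\tr[M_YK]=c^2$. Theorem~\ref{thm:upper} attains this value.
\end{proof}

\subsection{A random eigenvalue of the Gram matrix}\label{ssec:eig}

Let $\Delta=b-a$, and index the eigenspaces by $r=a-j$. Let the random variable $\rr$ equal $r$ with probability $d_{a-r}/N$. The ranks telescope, so for $0\le r\le a$,
\begin{equation}\label{eq:tail}
\Pr[\rr\ge r]=\frac{\binom n{a-r}}{\binom na}=\prod_{i=0}^{r-1}\frac{a-i}{b+i+1}\le\rho^r .
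\end{equation}
Write $\lambda(r)=\lambda_{a-r}$ and $\Lambda=\lambda(\rr)$. Then $\Exp\Lambda=\tr[G]/N=1$, and Proposition~\ref{prop:opt} reads
\begin{equation}\label{eq:var}
P=\bigl(\Exp\sqrt\Lambda\bigr)^2,\qquad 1-P=\Var\sqrt\Lambda .
\end{equation}
Substituting Eq.~\eqref{eq:eberlein} into Eq.~\eqref{eq:G} gives
\begin{equation}\label{eq:lambda}
\lambda(r)=\sum_{h=0}^r\binom rh\binom{r+\Delta}h\,u(a-r,h),\qquad u(j,h):=\sum_{l=0}^j(-1)^l\binom jl g_{h+l}.
\end{equation}
By inclusion--exclusion, $u(j,h)$ is the probability that $t$ classical draws from $k$ coupons hit all of $j$ specified coupons and miss all of $h$ others. Together with Bernoulli's inequality, this gives
\begin{equation}\label{eq:u}
0\le u(j,h)\le g_h\le z^h .
\end{equation}

Let $\alpha_i$ be the eigenvalue of $A_i$ on the range of $E_{a-\rr}$. Then $\Lambda=\sum_ig_i\alpha_i$, with $g_0=\alpha_0=1$ and $g_1=z$. The expectation $\Exp[\alpha_i\alpha_{i'}]=\tr[A_iA_{i'}]/N$ equals $\binom ai\binom bi$ if $i=i'$, and zero otherwise. By Eq.~\eqref{eq:eberlein},
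\begin{equation}\label{eq:X}
\alpha_1=a(X-1),\quad\text{where }X:=\frac{\rr(\rr+\Delta+1)}a\ge0;\qquad\text{hence }\Exp X=1,\quad\Var X=\frac1\rho .
\end{equation}

\begin{lemma}\label{lem:crude}
$P(n,k,t)\le 24/(az)$.
\end{lemma}

\begin{proof}
We may assume $az\ge1$. Let $\mu$ be the probability measure with density $\Lambda$. Under $\mu$ the mean of $\alpha_1$ is $abz$. Counting walks of length two gives $A_1^2=abA_0+(n-2)A_1+4A_2$, so the second moment of $\alpha_1$ under $\mu$ is
\[
ab+(n-2)abz+4\binom a2\binom b2g_2\le ab+nabz+(abz)^2.
\]
Let $B$ be the event $\alpha_1\le abz/2$. Chebyshev's inequality gives $\mu(B)\le4(ab+nabz)/(abz)^2\le12/(az)$. Markov's inequality gives $\Pr[B^c]\le\Pr[X>bz/2]\le2/(az)$. By Cauchy--Schwarz, $\Exp\sqrt\Lambda\le\sqrt{\mu(B)}+\sqrt{\Pr[B^c]}$, and $(\sqrt{12}+\sqrt2)^2<24$.
\end{proof}

\subsection{The limit law}\label{ssec:law}

\begin{theorem}[Limit law]\label{thm:main}
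For each $\rho\in[0,1]$, the function $F_\rho$ decreases continuously and strictly from $1$ to $0$ on $(0,\infty)$. Moreover,
\[
\lim_{k\to\infty}\ \sup_{n>k,\ t\ge1}\ \biggl|\frac{1-P(n,k,t)}{1-F_\rho(w)}-1\biggr|=0 .
\]
\end{theorem}

For small $w$, both error probabilities will be compared with
\[
\eta(\rho,w):=\bigl(\sqrt{\rho+w}-\sqrt\rho\bigr)^2=\frac{w^2}{(\sqrt{\rho+w}+\sqrt\rho)^2}.
\]
The following lemma covers every limiting behavior of the parameters.

\begin{lemma}\label{lem:limits}
Consider a sequence of triples $(n,k,t)$ with $t\geq1$, $k\to\infty$, $\rho\to\rho_0\in[0,1]$, and $w\to w_0\in[0,\infty]$. If $w_0>0$, then $P\to F_{\rho_0}(w_0)$, where $F_{\rho_0}(\infty):=0$. If $w_0=0$, then $1-P\sim\eta(\rho,w)$.
\end{lemma}

\begin{proof}
By passing to subsequences we may assume that $az$ converges in $[0,\infty]$. If $az\to\infty$, then $w_0=\infty$ and Lemma~\ref{lem:crude} applies. So assume that $az$ is bounded.

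We make two observations. If $\rho_0>0$, then $a\ge\rho k\to\infty$, so $z\to0$ and $az\to w_0<\infty$. If $w_0>0$, then $az$ is bounded away from zero, so $t=O(k\log k)$ and
\begin{equation}\label{eq:poisson}
g_i/z^i=\exp\bigl(-O(ti^2/k^2)\bigr)\to1\qquad\text{for each fixed }i.
\end{equation}

\emph{Case 1: $\rho_0>0$ and $w_0>0$.} Fix $h$ and suppose $j/a\to1$. By Eqs.~\eqref{eq:u} and~\eqref{eq:poisson}, the $l$th term of $a^hu(j,h)$ is at most $(az)^{h+l}/l!$ in absolute value and tends to $(-1)^lw_0^{h+l}/l!$. Dominated convergence gives
\begin{equation}\label{eq:ulim}
a^hu(j,h)\to w_0^he^{-w_0}.
\end{equation}

Suppose first that $\rho_0<1$, so that $\Delta/a\to\beta:=(1-\rho_0)/\rho_0>0$. By Eq.~\eqref{eq:tail}, $\rr$ converges in distribution to a variable $\rr_\infty$ with $\Pr[\rr_\infty=r]=(1-\rho_0)\rho_0^r$. For fixed $r$ and $h$ we have $a^{-h}\binom{r+\Delta}h\to\beta^h/h!$. Eqs.~\eqref{eq:lambda} and~\eqref{eq:ulim} then give $\lambda(r)\to e^{-w_0}L_r(-\beta w_0)$. Thus $\Lambda$ converges in distribution to $e^{-w_0}L_{\rr_\infty}(-\beta w_0)$, and $X$ to $X_\infty:=\beta\rr_\infty$.

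Now suppose that $\rho_0=1$, so that $\Delta=o(a)$. Let $r$ vary along the sequence so that $r(r+\Delta+1)/a\to x\in(0,\infty)$. Then $r\to\infty$ and $r=O(\sqrt a)$. By Eq.~\eqref{eq:tail},
\[
-\ln\Pr[\rr\ge r]=-\sum_{i<r}\ln\Bigl(1-\frac{\Delta+2i+1}{b+i+1}\Bigr)\sim\frac{r(r+\Delta)}a\to x .
\]
This applies to the least $r$ with $r(r+\Delta+1)/a\ge x$, because consecutive values of this expression differ by $o(1)$ when $r=O(\sqrt a)$. Hence $X$ converges in distribution to an exponential variable $X_\infty$ of mean $1$. For any $r$ as above, the $h$th term of $\lambda(r)$ is at most $(r(r+\Delta)z)^h/h!^2$, where $r(r+\Delta)z$ is bounded. By Eq.~\eqref{eq:ulim}, this term tends to $e^{-w_0}(w_0x)^h/h!^2$. So $\lambda(r)\to e^{-w_0}I_0(2\sqrt{w_0x})$. By the extended continuous mapping theorem, $\Lambda$ converges in distribution to $e^{-w_0}I_0(2\sqrt{w_0X_\infty})$.

In both situations $\sqrt\Lambda$ is uniformly integrable, since $\Exp\Lambda=1$. So its expectation converges, and $P\to F_{\rho_0}(w_0)$ by Eq.~\eqref{eq:var}.

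\emph{Case 2: $\rho_0>0$ and $w_0=0$.} The convergence of $X$ to $X_\infty$ in Case~1 did not involve $t$, so it still holds. The limit $X_\infty$ has mean $1$ and variance $1/\rho_0$. By Eq.~\eqref{eq:X} the second moments converge, so $X^2$ is uniformly integrable. Put $Z=(\Lambda-1)/(az)$. Orthogonality of the $\alpha_i$ gives
\[
\Exp\bigl(Z-(X-1)\bigr)^2=\frac1{(az)^2}\sum_{i\ge2}\binom ai\binom big_i^2\le\frac1{(az)^2}\sum_{i\ge2}\Bigl(\frac{(az)^2}\rho\Bigr)^i\to0 .
\]
Hence $Z^2$ is uniformly integrable, $Z$ converges in distribution to $X_\infty-1$, and $\Lambda\to1$ in probability. The variable $(\sqrt\Lambda-1)/(az)=Z/(1+\sqrt\Lambda)$ is dominated by $|Z|$ and converges in distribution to $(X_\infty-1)/2$. Its variance therefore tends to $1/(4\rho_0)$. This shows that $1-P\sim(az)^2/(4\rho_0)\sim\eta$.

\emph{Case 3: $\rho_0=0$ and $w_0>0$.} We have $\Pr[\rr\ge1]\le\rho$, so $\Exp[\sqrt\Lambda\,\mathbf 1_{\rr\ge1}]\le\sqrt\rho$ by Cauchy--Schwarz. Since $\lambda(0)=u(a,0)\le1$, it follows that $P=u(a,0)+o(1)$. By Eq.~\eqref{eq:poisson} and dominated convergence,
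\[
|u(a,0)-(1-z)^a|\le\sum_{l=0}^a\frac{(az)^l}{l!}\Bigl(1-\frac{g_l}{z^l}\Bigr)\to0 .
\]
As $(1-z)^a=e^{-w}$, we get $P\to e^{-w_0}$. This includes the case $w_0=\infty$.

\emph{Case 4: $\rho_0=0$ and $w_0=0$.} Here $\eta\to0$ and $w^2\le4(\rho+w)\eta=o(\eta)$. Let $V=\Exp(\sqrt\Lambda-1)^2=2-2\sqrt P$. Then $1-P=V-V^2/4$, so it suffices to show that $V\sim\eta$. Put $y=bz$, so that $\rho y=az\sim w$. By Eqs.~\eqref{eq:lambda} and~\eqref{eq:u}, a union bound, and $r+\Delta\le b$,
\[
1-az\le u(a-r,0)\le\lambda(r)\le(1+y)^r .
\]
So $\rr=0$ contributes at most $w^2$ to $V$. For $r\ge2$ we bound $(\sqrt{\lambda(r)}-1)^2$ by $(\lambda(r)-1)^2\le4^ry^2$ if $y\le1$, and by $\max\{1,\lambda(r)\}\le(2y)^r$ if $y>1$. Multiplying by $\rho^r$ and summing shows that $\rr\ge2$ contributes $O(\rho^2y^2)=O(w^2)$ either way.

It remains to consider $\rr=1$, which has probability $\frac a{b+1}\bigl(1-\frac{a-1}{b+2}\bigr)\sim\rho$. A union bound gives $z(1-az)\le u(a-1,1)\le z$. Hence
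\[
\lambda(1)=u(a-1,0)+(\Delta+1)\,u(a-1,1)=1+(1+o(1))\,y=1+(1+o(1))\,w/\rho .
\]
The function $x\mapsto\sqrt{1+x}-1=x/(1+\sqrt{1+x})$ preserves asymptotic equivalence of positive sequences. So $\rr=1$ contributes $(1+o(1))\,\rho\,(\sqrt{1+w/\rho}-1)^2=(1+o(1))\,\eta$, as required.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix $\rho\in(0,1]$ and $w>0$, and take $m=\lceil k/\rho\rceil$ and $t=\lceil\kappa\ln(k/w)\rceil$. By Lemma~\ref{lem:limits}, $P\to F_\rho(w)$ as $k\to\infty$. Hence $F_\rho\le1$. Also $F_\rho$ is nonincreasing, because $P$ is nondecreasing in $t$.

This approximation transfers the lemma to $F$ itself:
\begin{itemize}
\item[($\ast$)] For any sequence in $(0,1]\times(0,\infty)$ with $(\rho,w)\to(\rho_0,w_0)$, we have $F_\rho(w)\to F_{\rho_0}(w_0)$ if $w_0\in(0,\infty]$, and $1-F_\rho(w)\sim\eta(\rho,w)$ if $w_0=0$.
\end{itemize}
To see this, choose for the $i$th pair a triple with $k\ge i$ whose parameters are within a factor $1+1/i$ of $(\rho,w)$, and for which $|P-F_\rho(w)|\le\min\{1,\eta(\rho,w)\}/i$. Applying Lemma~\ref{lem:limits} to these triples gives ($\ast$). In particular, $F_\rho$ tends to $1$ at $0$ and to $0$ at $\infty$.

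Next we show that $F_\rho$ is analytic, which is clear for $\rho=0$. Each function $Q(w)$ under a square root in Eqs.~\eqref{eq:F} and~\eqref{eq:Fends} is entire with nonnegative coefficients. Its zeros are negative reals, since Laguerre polynomials have only positive zeros and the Bessel function $J_0$ has only real zeros. So $\sqrt Q$ is analytic for $\operatorname{Re}w>0$, with modulus at most $\sqrt{Q(W)}$ when $|w|\le W$. This bound is summable (or integrable) against the given weights, because $F_\rho(W)\le1$. Thus $F_\rho$ is analytic on $(0,\infty)$. Being nonincreasing and nonconstant, it is strictly decreasing.

Finally, suppose that the ratio in the theorem stays away from $1$ along a sequence with $k\to\infty$. Pass to a subsequence on which $(\rho,w)\to(\rho_0,w_0)\in[0,1]\times[0,\infty]$, and apply Lemma~\ref{lem:limits} and ($\ast$). If $w_0>0$, the numerator and denominator both tend to $1-F_{\rho_0}(w_0)>0$. If $w_0=0$, both are asymptotic to $\eta$. Either way we have a contradiction.
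\end{proof}

Inverting the limit law gives the sample complexity.

\begin{corollary}[Number of copies]\label{cor:T}
Fix $\delta_0<1$, and define $w_\delta$ by $F_\rho(w_\delta)=1-\delta$. As $k\to\infty$, uniformly over $n>k$ and $0<\delta\le\delta_0$,
\[
T(n,k,\delta)=-\kappa\ln\bigl(1-e^{-w_\delta/a}\bigr)+o(k)=\kappa\ln\frac a{\delta+2\sqrt{\rho\delta}}+O(k).
\]
If also $\delta\to0$, the last error term is $o(k)$.
\end{corollary}

\begin{proof}
It suffices to treat sequences with $(\rho,w_\delta)\to(\rho_0,w_0)$. Here $w_0<\infty$, by ($\ast$) and $\delta\le\delta_0$. For every fixed $\eps>0$ we have
\begin{equation}\label{eq:sep}
\limsup\frac{1-F_\rho(e^{-\eps}w_\delta)}\delta<1<\liminf\frac{1-F_\rho(e^{\eps}w_\delta)}\delta .
\end{equation}
For $w_0>0$ this follows from ($\ast$) and the strict monotonicity of $F_{\rho_0}$. For $w_0=0$ it follows from ($\ast$) and the fact that $\eta(\rho,w)/w$ increases with $w$.

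The real number $t_*=-\kappa\ln(1-e^{-w_\delta/a})$ is the value of $t$ at which $w=w_\delta$. As a function of $z$, the parameter $w$ is convex and vanishes at $0$. So $t\ge t_*+\eps\kappa$ implies $w\le e^{-\eps}w_\delta$, and $1\le t\le t_*-\eps\kappa$ implies $w\ge e^\eps w_\delta$. By Theorem~\ref{thm:main} and Eq.~\eqref{eq:sep}, eventually $1-P<\delta$ in the first range and $1-P>\delta$ in the second. Hence $|T-t_*|\le\eps\kappa+1$, which proves the first formula.

If $\delta\to0$, then $w_0=0$ and $\delta\sim\eta(\rho,w_\delta)$. The identity $w=\eta+2\sqrt{\rho\eta}$ gives $w_\delta\sim\delta+2\sqrt{\rho\delta}$, and also $1-e^{-w_\delta/a}\sim w_\delta/a$. Otherwise $0<w_0<\infty$, and both relations hold up to constant factors.
\end{proof}

\section{Learning from quantum samples and reflections}\label{sec:refl}

We now give the learner $q$ controlled applications of $R_S=2\ketbra SS-\Id$ in addition to its $t$ copies.

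\begin{theorem}[Tradeoff]\label{thm:trade}
Fix $\delta\in(0,1)$. For all $2\le k<n$ and $q\ge0$, the least number of copies of $\ket S$ that suffices to identify $S$ with error at most $\delta$, using at most $q$ reflections, is
\[
k\max\Bigl\{0,\ln\frac{ka}{k+q^2}\Bigr\}+O(k),
\]
where the implied constant depends only on $\delta$.
\end{theorem}

So $\sqrt k$ reflections save only $O(k)$ copies, and from then on each doubling of $q$ saves $2k\ln2$ copies on average.

\subsection{Upper bound}

We use exact amplitude amplification~\cite{BHMT}: given controlled reflections through two states with known inner product $\gamma>0$, one state can be turned into the other with $O(1/\gamma)$ reflections. The algorithm below adapts those of~\cite[Section~4]{ABC}.

\begin{lemma}\label{lem:refup}
Suppose that measuring $t\ge1$ copies of $\ket{\phi_Y}$ has left $s$ elements of $Y$ unseen. Then $O(\sqrt{ks})$ reflections, and no further copies, identify $S$ with certainty.
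\end{lemma}

\begin{proof}
If $k>m$, delete the known elements of $\overline S$ from the universe. This leaves $s\le k$ missing elements, which the algorithm of~\cite[Section~4.1]{ABC} finds with certainty using $O(\sqrt{ks})$ reflections and no copies.

If $k\le m$, we know a nonempty set $U\subseteq S$, say of size $\ell<k$. The states $\ket U$, $\ket S$, and $\ket{S\setminus U}$ lie in a plane. Within it we can reflect through all three, since $\ket{S\setminus U}$ is orthogonal to the known state $\ket U$. Prepare $\ket U$, turn it into $\ket S$ with $O(\sqrt{k/\ell})$ reflections, and turn that into $\ket{S\setminus U}$ with $O(\sqrt{k/(k-\ell)})$ more. Measuring gives a new element of $S$. Summing over $\ell=k-s,\dots,k-1$ gives $O(\sqrt{ks})$.
\end{proof}

\subsection{Lower bound}

We run the algorithm on a superposition of inputs, as in the adversary method~\cite{Amb}. We also use the observation behind the polynomial method~\cite{BBC}, that a query changes Fourier degree by at most one. The new point is that the copies leave this degree spread over a range of width about $\sqrt{abz}$, whereas success requires it to be concentrated in a range of width $O(\sqrt n)$.

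\begin{lemma}\label{lem:reflow}
Along any sequence of parameters with $az\to\infty$ and $q=o(\sqrt{kaz})$, the optimal success probability tends to $0$.
\end{lemma}

\begin{proof}
If $k<m$, promise the learner that $S\subseteq[2k]$. This does not change $k$, $a$, or $z$, so we may assume $k\ge m$ and hence $b=k$. As shown in~\cite[Section~4.1]{ABC}, $O(1)$ membership queries then prepare $\ket S$ exactly, and so implement a controlled $R_S$. It therefore suffices to consider algorithms that make $q'=o(\sigma)$ queries $\ket{i,c}\mapsto(-1)^{c\cdot\mathbf 1_{i\in Y}}\ket{i,c}$, where $c\in\{0,1\}$ and $\sigma=\sqrt{abz}$. Note that $n/\sigma^2\le2/(az)\to0$.

Regard $e_Y$ as a basis state of $n$ qubits, and start from
\[
\ket\Psi=\frac1{\sqrt N}\sum_Ye_Y\otimes\ket{\phi_Y}^{\otimes t}\otimes\ket0 .
\]
Let $\mathsf X_i$ and $\mathsf Z_i$ be the Pauli operators on the first register. Let $H=\sum_i\mathsf X_i$, and let $\Pi_s$ project onto the eigenspaces of $H$ with eigenvalues in $[-s,s]$. A query acts as $\sum_{i,c}\mathsf Z_i^c\otimes\ketbra{i,c}{i,c}$, which changes the eigenvalue of $H$ by at most $2$. All other gates commute with $H$. So the unitary $\mathcal A$ of the whole algorithm satisfies $\Pi_s\mathcal A=\Pi_s\mathcal A\,\Pi_{s+2q'}$.

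Let $\Pi_{\rm ok}$ project onto the states in which the output register agrees with the first register. Since $e_Y^\dagger H^2e_Y=n$, we have $\|(\Id-\Pi_s)\Pi_{\rm ok}\|=\max_Y\|(\Id-\Pi_s)e_Y\|\le\sqrt n/s$. The average success probability $p$ thus satisfies
\begin{equation}\label{eq:cone}
\sqrt p=\|\Pi_{\rm ok}\mathcal A\ket\Psi\|\le\|\Pi_{s+2q'}\ket\Psi\|+\sqrt n/s .
\end{equation}

It remains to find the distribution of $H$ in $\ket\Psi$. Sets with $|Y\setminus Y'|=h$ differ in $2h$ qubits, so for fixed real $\tau$,
\[
\bra\Psi e^{\mathrm i\tau H/\sigma}\ket\Psi=\sum_{h=0}^a(-1)^h\binom ah\binom bh\,g_h\,\sin^{2h}(\tau/\sigma)\cos^{n-2h}(\tau/\sigma).
\]
By Eq.~\eqref{eq:u}, the $h$th term is at most $\tau^{2h}/h!^2$ in absolute value. Since $az\to\infty$, we have $a\to\infty$ and eventually $t\le k\ln a$, so Eq.~\eqref{eq:poisson} holds. Together with $n/\sigma^2\to0$, this shows that the $h$th term tends to $(-1)^h\tau^{2h}/h!^2$. The sum therefore tends to $J_0(2\tau)$, which is the characteristic function of $2\cos\Theta$ for a uniformly random angle $\Theta$. By L\'evy's continuity theorem, $H/\sigma$ converges in distribution to a law without atoms. If we choose $s$ with $\sqrt n=o(s)$ and $s=o(\sigma)$, both terms on the right of Eq.~\eqref{eq:cone} tend to $0$.
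\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:trade}]
Let $t_q=\kappa\max\{0,\ln\frac{ka}{k+q^2}\}$, which differs from the claimed main term by at most $\ln k$. Let $C$ be a large constant depending on $\delta$.

If $t\ge t_q+Ck$, then $az\le e^{-C}(1+q^2/k)$. By Markov's inequality, with probability at least $1-\delta$, measuring the copies leaves $s\le e^{-C}(1+q^2/k)/\delta$ elements of $Y$ unseen. For $e^{-C}\le\delta/2$, this means that either $s=0$ or $ks\le2e^{-C}q^2/\delta$. For large $C$, Lemma~\ref{lem:refup} then finishes within $q$ reflections.

If $0\le t\le t_q-Ck$, then $az\ge e^C(1+q^2/k)$. Thus $az\ge e^C$ and $q\le e^{-C/2}\sqrt{kaz}$. By Lemma~\ref{lem:reflow}, for large enough $C$ all such parameters give success probability less than $1-\delta$.
\end{proof}

\end{document}
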